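# Characterizing the Learning Problems That Reduce to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial factors, which learning problems have a nonadaptive regret reduction to binary classification. The deciding quantity is the one-way communication complexity of the loss: the number of bits in a *sketch* of the label from which losses can be estimated. An $m$-bit sketch gives a reduction that multiplies regret by about $m$. Conversely, any reduction that multiplies regret by $C$ gives a sketch of about $C^3$ bits, no matter how much it reveals to the classifier. These statements suppress polynomial factors in the inverse accuracy and in the doubly logarithmic size of the action set.

Consequently, predicting the next bit of a sketch is a universal reduction, and communication lower bounds become lower bounds on reductions. We also characterize reductions by output codes, and we show that $T$-step reinforcement learning from trajectory trees requires classification regret $2^{-T}$, up to a factor $O(T)$.

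## 1 Introduction

What makes a learning problem reducible to classification? Langford and Zadrozny [15] close their paper on reinforcement learning by noting that many problems had been reduced to binary classification, while others, such as clustering, had not. They ask whether all learning problems can be sorted into classes by the reductions they admit. An answer has three uses.

1. It constructs reductions, which have so far been designed one loss at a time.
2. It rules reductions out, which tells us when to stop searching.
3. It supplies an invariant that tells classes of problems apart.

We give an answer for *nonadaptive* reductions, which generate all their examples before any classifier is trained. These include output codes, all-pairs and label-tree methods, next-token prediction, and the trajectory-tree reduction RLGen of [15]. We measure *regret*, the loss in excess of the best possible, because guarantees in terms of error rate can be vacuous when labels are noisy.

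Suppose that one party holds a label $y$, another holds an action $a$, and they share random bits. How long a message must the first send so that the second can estimate the loss $L(a,y)$? We show that this length is polynomially equivalent to the best factor by which a reduction multiplies regret.

One direction (Theorem 1) assembles familiar tools: encode the message and predict it one bit at a time. The main result is the converse (Theorem 2). Its difficulty is that a reduction has no communication budget. A contrastive reduction, for example, shows the classifier the entire label beside a decoy and asks which is real. We show that this freedom is worth at most a polynomial.

### 1.1 Past Work

Regret reductions are surveyed in [2]. They are known for probability estimation [16], multiclass and cost-sensitive classification [14, 5], and other individual problems. Lower bounds that hold for all reductions are known for particular tasks, including a factor of 2 for multiclass classification [5] and $k-1$ for partial labels [3]. We know of no earlier characterization for general losses. The reductions studied in [8] concern Euclidean representations of concept classes, a different notion.

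The closest characterizations come from privacy. Edmonds, Nikolov and Pitassi [10] show that the approximate $\gamma_2$ norm governs noninteractive locally private agnostic learning of Boolean classes. Theorem 4 is an analogue for output codes and arbitrary losses. That a Hilbert space factorization of the loss *suffices* for a regression surrogate is known [9]. These results concern bounded linear statistics of the label, whereas Theorem 2 allows unlimited information about the label to enter the features.

Several tools are borrowed. Section 3 combines Probing [16] with a conditional probability tree [4]. Comparing Jensen gaps of Bayes risks is standard for surrogate losses [1]. Sampling with public darts and then hashing comes from Braverman and Rao [6]. The doubling argument in Section 4.2 is a usual device for approximately additive functions [12], and the telescoping in Section 5 is in the spirit of correlation rounding [18].

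## 2 Common Elements of Both Directions

### 2.1 Definitions

A *learning problem* is a matrix $L\in[0,1]^{A\times Y}$ with finite action set $A$, finite label set $Y$, and rows $L_a$. Its *Bayes risk* at a nonnegative vector $v\in\mathbb R^Y$ is

$$H_L(v)=\min_a\langle L_a,v\rangle .$$

This function is concave and positively homogeneous, and we usually write it $H$. Under a distribution $D$ on $X\times Y$, the regret of a possibly randomized predictor $h$ is $E\,L(h(x),y)-E\,H(D(\cdot|x))$. Binary classification is the problem with labels $\pm1$ and zero-one loss.

A *reduction* from $L$ to a problem $M$ has two parts.

1. A channel $K(i,z|y)$ turns each example $(x,y)$ into an example $((x,i),z)$ of $M$. The index $i$ lies in a finite set $I$.
2. A decoder turns the table $(c(x,i))_{i\in I}$ of a predictor $c$ into a possibly random action for $x$.

It is a $(C,\epsilon)$*-reduction* if, for every finite $X$, every $D$ and every $c$,

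$$\text{regret of the decoded predictor}\ \le\ \epsilon+C\cdot(\text{regret of }c).$$

The features $x$ are passed along unread. There is no limit on computation, on $|I|$, or on what $i$ reveals about $y$. Several classifiers are merged into one through the index, and importance weights add no power.¹ The target is binary classification unless we say otherwise. Throughout, $C\ge1$, $0<\epsilon\le1/2$, and $\log$ has base 2.

An $m$*-bit sketch* is a map $s_\rho:Y\to\{0,1\}^m$ depending on public randomness $\rho$. It *computes* a problem $F$ if

$$F(b,y)=E_\rho\,V(b,\rho,s_\rho(y))$$

for some $V$ with values in $[0,1]$. Averaging $V$ given the map $s_\rho$ lets us assume that $\rho$ takes finitely many values.

Two loss matrices with the same labels, and possibly different actions, are $\epsilon$*-close* if their Bayes risks differ by at most $\epsilon$ at every distribution. The **sketch size** $R_\epsilon(L)$ is the least $m$ such that an $m$-bit sketch computes a problem $\epsilon$-close to $L$. Closeness lets the sketch ignore useless actions. Corollary 2 relates $R_\epsilon$ to ordinary one-way communication complexity.

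**Lemma 1.** *Let $L$ and $F$ be $\epsilon$-close. For every action $b$ of $F$, some mixed action $a(b)$ of $L$ has loss at most $F(b,y)+\epsilon$ on every label $y$. Hence estimates of all the $\langle F_b,p\rangle$ with error at most $e$ yield an action with regret at most $2\epsilon+2e$ under $p$.*

*Proof.* For every $p$ we have $\min_a\langle L_a-F_b,p\rangle\le H_L(p)-H_F(p)\le\epsilon$, so the minimax theorem gives $a(b)$. If $b$ has the smallest estimate, then $a(b)$ has expected loss at most $H_F(p)+2e+\epsilon\le H_L(p)+2e+2\epsilon$. ▮

¹ Suppose a reduction emits weighted examples and normalizes regret by the expected total weight. Rescale so that the largest expected weight generated by a label is 1. Treat weights as probabilities, and send the remainder to a dummy index with a fixed label. The result is a $(2C,2\epsilon)$-reduction in our sense. To see this, mix $D$ equally with a new feature value that carries the heaviest label and is classified optimally.

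### 2.2 From probability estimation to classification

We use the following form of Probing [16]. A bit equals 1 with probability $\beta$ in a given context. Draw $\theta$ uniformly from $\{\gamma/2,3\gamma/2,\dots,1-\gamma/2\}$, where $1/\gamma$ is an integer, and append it to the context. With probability $1/2$, label the example positive exactly when the bit is 1. Otherwise label it positive with probability $1-\theta$.

Let $\hat\beta$ be the fraction of thresholds at which a classifier predicts positive. If its regret in this context is $r$, then

$$(\hat\beta-\beta)^2\le 4r+5\gamma^2. \tag{1}$$

Indeed, it is optimal to predict positive exactly when $\theta<\beta$, and the other prediction costs $|\beta-\theta|$. Suppose the number of positive predictions is off by $e\ge1$. Then at least $e$ thresholds on one side of $\beta$ are mispredicted, so $r\ge\gamma^2(e-1)^2/2$. The optimal predictions give an estimate within $\gamma/2$ of $\beta$. Thus $|\hat\beta-\beta|\le\sqrt{2r}+3\gamma/2$, which implies (1).

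### 2.3 From a reduction to an inequality

For a channel into binary classification, put

$$w_i(y)=K(i,1|y)+K(i,-1|y),\qquad f_i(y)=K(i,1|y)-K(i,-1|y).$$

Then $|f_i|\le w_i$ and $\sum_i w_i(y)=1$. The best classification error under label distribution $v$ is

$$B(v)=\tfrac12\sum_i\big(\langle w_i,v\rangle-|\langle f_i,v\rangle|\big).$$

**Lemma 2.** *Let $K$ be the channel of a $(C,\epsilon)$-reduction. If $P$ is a finitely supported random distribution on $Y$ with mean $\bar p$, then*

$$H(\bar p)-E\,H(P)\le\epsilon+C\big(B(\bar p)-E\,B(P)\big).$$

*Proof.* Let $x=P$ and $y\sim P$. Take a classifier that ignores $x$ and is optimal for $\bar p$. Its regret is $B(\bar p)-E\,B(P)$. The decoder sees the same table for every $x$, so its expected loss is at least $H(\bar p)$. ▮

Write $\Delta_H(u,v)=H(u+v)-H(u)-H(v)$, and define $\Delta_B$ likewise. By homogeneity, the two-point case of the lemma reads

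$$\Delta_H(u,v)\le\epsilon+C\,\Delta_B(u,v) \tag{2}$$

whenever $u,v\ge0$ and $u+v$ is a distribution.

## 3 From a Sketch to a Reduction (NextBit)

Let an $m$-bit sketch compute a problem $F$ that is $\epsilon$-close to $L$. We use the noisy channel coding theorem [11]: there is a code of length $\ell=O(m+\log(1/\epsilon))$ for $m$-bit messages with the following property. If each bit is flipped independently with probability $1/4$, every message is still decoded correctly with probability at least $1-\epsilon$. The purpose of the noise is to keep conditional probabilities away from 0 and 1.

**Algorithm NextBit**(sketch $s$, classifier learner)

1. For each example $(x,y)$, draw $\rho$, encode $s_\rho(y)$, and flip each bit with probability $1/4$. Call the result $\zeta\in\{0,1\}^\ell$.
2. Draw $j$ uniformly from $\{1,\dots,\ell\}$. Probe $\zeta_j$ in the context $(x,\rho,j,\zeta_{<j})$, with $\gamma\le\epsilon/(4\sqrt\ell)$.
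3. Train one classifier. Its estimates, clipped to $[1/4,3/4]$, define a model $\hat P(\zeta|x,\rho)$ bit by bit.
4. Given $x$, find $b$ minimizing $E_\rho E_{\zeta\sim\hat P}\,V(b,\rho,\mathrm{decode}(\zeta))$.

**Output:** the action $a(b)$ of Lemma 1.

### 3.1 Analysis

**Theorem 1.** *(Sketches Give Reductions) Let $m=R_\epsilon(L)$. If the classifier has regret $r$, then NextBit has regret at most $6\epsilon+8\sqrt{\ell r}$. In particular, $L$ has a $(C,7\epsilon)$-reduction with*

$$C=O\!\left(\frac{R_\epsilon(L)+\log(1/\epsilon)}{\epsilon}\right).$$

*Proof.* The true conditional probabilities lie in $[1/4,3/4]$, so clipping only helps. In this range the KL divergence between two coins is at most $\frac{16}3(\beta-\hat\beta)^2$. By (1) and the chain rule, the expected divergence of $\hat P$ from the true law of $\zeta$ is at most $\frac{16}3\ell(4r+5\gamma^2)$. Pinsker's and Jensen's inequalities then bound the expected total variation distance by $4\sqrt{\ell r}+\epsilon$.

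For each $x$, all the estimates in step 4 err by at most this distance, averaged over $\rho$, plus the decoding error $\epsilon$. Lemma 1 gives the first claim. The second follows from $8\sqrt{\ell r}\le\epsilon+16\ell r/\epsilon$. ▮

## 4 From a Reduction to a Sketch (DartSketch)

**Theorem 2.** *(Reductions Give Sketches) Suppose $L$ has a $(C,\epsilon)$-reduction, and let $J=\lceil\log(2+\epsilon^{-2}\ln|A|)\rceil$. Then*

$$R_{200J\sqrt\epsilon}(L)=O\big((C/\epsilon)^3\log(C/\epsilon)\big).$$

There is no dependence on the number of labels or indices. The number of actions enters only through the following fact. If $\hat q$ is the empirical distribution of $N\ge2^J$ draws from $q$, then Hoeffding's maximal inequality gives $E\max_a\langle L_a,q-\hat q\rangle\le\sqrt{\ln|A|/(2N)}$, and so

$$E\,H(\hat q)\ge H(q)-\epsilon. \tag{3}$$

The proof has two stages. First we build one short sketch that separates every pair of distributions calling for different actions. Then we show that such a sketch can be used to estimate losses.

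Let $n$ be the least integer with $n\ge2$ and $(8+4\log n)/n\le\epsilon/C$. Thus $n=O((C/\epsilon)\log(C/\epsilon))$. The public randomness contains an infinite sequence of independent uniform *darts* $(i,u)\in I\times[0,1]$. Each dart has an independent uniform *tag* of $J+3n+1$ bits.

**Algorithm DartSketch**(channel $K$, label $y$)

1. Find the first dart $(i,u)$ with $u<w_i(y)$.
2. Using a further public coin, draw $z\in\{\pm1\}$ with mean $f_i(y)/w_i(y)$.

**Output:** the tag of that dart, and $z$.

A *test* is a function $\tau(y)=E_\rho V(\rho,s_\rho(y))$ with $|V|\le1$, where $s$ is this sketch. The tests form a compact, convex, symmetric set $\mathcal T\subseteq[-1,1]^Y$. Define

$$\|d\|=\max_{\tau\in\mathcal T}\langle\tau,d\rangle,\qquad \mathrm{gap}(p,p')=H\Big(\frac{p+p'}2\Big)-\frac{H(p)+H(p')}2 .$$

### 4.1 Analysis: separating two distributions

**Lemma 3.** *For all distributions $p,p'$,*

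$$\mathrm{gap}(p,p')\le3\epsilon+\tfrac C4\,\|p-p'\|. \tag{4}$$

The idea is to run the reduction on a sample of $N$ labels, weighted to imitate either $p$ or $p'$. An index shared by many sampled labels behaves like a short message. An index dominated by one sampled label has the same optimal prediction under both weightings, so it is useless. Only the intermediate case can help the reduction, and each pair of an index and a label is intermediate at only a few scales of $N$.

*Proof.* Let $q=(p+p')/2$, and let $\sigma=(p-p')/(p+p')$ on the support of $q$. Fix $N\in\{2^J,2^{J+1},\dots,2^{J+n-1}\}$.

*Step 1: sampling.* Draw $y_1,\dots,y_N$ independently from $q$. With $\mathbf 1_y$ denoting a point mass, put

$$u=\frac1N\sum_t\frac{1+\sigma(y_t)}2\mathbf 1_{y_t},\qquad v=\frac1N\sum_t\frac{1-\sigma(y_t)}2\mathbf 1_{y_t}.$$

Then $u+v=\hat q$, $Eu=p/2$ and $Ev=p'/2$. Concavity and (3) give $E\Delta_H(u,v)\ge\mathrm{gap}(p,p')-\epsilon$. By (2),

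$$\mathrm{gap}(p,p')\le2\epsilon+C\,E\Delta_B(u,v). \tag{5}$$

The identity $|a|+|b|=\max(|a+b|,|a-b|)$ shows that

$$\Delta_B(u,v)=\frac1{2N}\sum_i Z_i,\qquad Z_i=\Big(\Big|\sum_tf_i(y_t)\sigma(y_t)\Big|-\Big|\sum_tf_i(y_t)\Big|\Big)_+ .$$

*Step 2: one index.* Fix $i$ and drop the subscript. Let $\mu=\langle w,q\rangle$, and define

$$\tilde w=\min(w,N\mu),\qquad \tilde f=f\,\tilde w/w,\qquad e_N=E_q\big[\tilde w\,I(w>N\mu/n^2)\big].$$

Here $I(\cdot)$ is an indicator, and $\tilde f=0$ where $w=0$. Indices with $\mu=0$ contribute nothing. Call a label *heavy* if $w(y)>N\mu$.

For every $t$, the triangle inequality and $|\sigma|\le1$ give $Z\le2\sum_{t'\ne t}w(y_{t'})$. By independence, the event that some $y_t$ is heavy contributes at most

$$N\cdot q(w>N\mu)\cdot2N\mu\le2Ne_N$$

to $EZ$.

If no $y_t$ is heavy, then $Z\le|\sum_t\xi(y_t)|$, where $\xi=\tilde f\sigma$. Split $\xi=\xi_1+\xi_2$ with $\xi_1=\xi\,I(w\le N\mu/n^2)$. We have $E\xi_1^2\le N\mu^2/n^2$ and $E|\xi_2|\le e_N$. Bounding the fluctuation of the first part by its standard deviation, and of the second by the triangle inequality,

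$$E\Big|\sum_t\xi(y_t)\Big|\le N|E\xi|+\frac{N\mu}n+2Ne_N .$$

Since $E\xi=\frac12\langle\tilde f,p-p'\rangle$, we conclude that

$$\frac{EZ}{2N}\le\frac14\big|\langle\tilde f,p-p'\rangle\big|+\frac{\mu}{2n}+2e_N. \tag{6}$$

Now fix $y$ and sum $\tilde w\,I(w>N\mu/n^2)$ over all powers of two $N$. The terms with $N\mu\le w$ total at most $2w$. There are at most $2\log n+1$ other nonzero terms, each equal to $w$. Hence

$$\sum_Ne_N\le(3+2\log n)\,\mu. \tag{7}$$

*Step 3: the truncated statistic is nearly a test.* Let $\lambda_i$ be the sign of $\langle\tilde f_i,p-p'\rangle$, and let $\tilde\tau=\sum_i\lambda_i\tilde f_i$. Consider a receiver who knows $p$, $p'$ and $N$. Its *region* is the set of darts with index $i$ and height below $N\mu_i$, over all $i$. It lists the first $Q=2^{J+2n}$ darts in this region. If a listed dart has the transmitted tag, it outputs $\lambda_iz$, where $i$ is the index of the first such dart. Otherwise it outputs 0. This defines a test $\tau$.

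The sender's dart is uniform on the set below the heights $w_i(y)$, which has area 1. Consider the ideal output, equal to $\lambda_iz$ if the sender's dart is in the receiver's region and 0 otherwise. Its mean is

$$\sum_i\lambda_i\frac{f_i(y)}{w_i(y)}\min(w_i(y),N\mu_i)=\tilde\tau(y).$$

The actual output can differ from the ideal one in two ways.

- At least $Q$ darts of the receiver's region precede the sender's dart. The region has area at most $N$, so the expected number of such darts is at most $N$. This event has probability at most $N/Q\le2^{-n-1}$.
- Another listed dart has the same tag. This has probability at most $Q\,2^{-(J+3n+1)}=2^{-n-1}$.

Thus $|\tau-\tilde\tau|\le2\cdot2^{-n}$ everywhere, and

$$\sum_i|\langle\tilde f_i,p-p'\rangle|=\langle\tilde\tau,p-p'\rangle\le\|p-p'\|+4\cdot2^{-n}. \tag{8}$$

Finally, sum (6) over $i$ using $\sum_i\mu_i=1$, and average over the $n$ values of $N$. By (7) and (8), the average of $E\Delta_B(u,v)$ is at most

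$$\tfrac14\|p-p'\|+\frac{8+4\log n}n\le\tfrac14\|p-p'\|+\frac\epsilon C.$$

Substituting in (5) proves the lemma. ▮

The receiver's test depends on $p$ and $p'$, but the sender's message does not. One sketch therefore serves all pairs.

### 4.2 Analysis: from separation to estimation

Inequality (4) says that $H$ is nearly affine along each segment whose endpoints the sketch cannot distinguish. The slopes of different segments could be unrelated. We show that a single linear function accounts for all of them.

**Lemma 4.** *Let $\mathcal T\subseteq[-1,1]^Y$ be compact, convex and symmetric, with seminorm $\|\cdot\|$ as above. Suppose that (3) and (4) hold for some $\epsilon\le1$ and $J\ge1$. Put $\delta=50J\sqrt\epsilon$ and $\Lambda=2JC/\sqrt\epsilon$. Then there are $g\in[0,1]^Y$, numbers $c_a$ with $|c_a|\le1+\Lambda$, and $\tau_a\in\mathcal T$, such that*

$$F(a,y)=g(y)+c_a+\Lambda\tau_a(y)$$

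*satisfies $F\le L$ entrywise and $H_F(p)\ge H(p)-\delta$ for every distribution $p$.*

*Proof. Step 1: gaps are stable.* We claim that for all distributions $p,p',q$,

$$|\mathrm{gap}(p,q)-\mathrm{gap}(p',q)|\le\tfrac{49}2\sqrt\epsilon+\frac C{\sqrt\epsilon}\|p-p'\|. \tag{9}$$

For $t\in[0,1]$, let

$$\phi(t)=\tfrac12\big[H(p+tq)+H(p'+tq)\big],\qquad \chi(t)=H(p+tq)-H(p'+tq).$$

Put $\eta=6\epsilon+\frac C4\|p-p'\|$. Applying (4) to $(p+tq)/(1+t)$ and $(p'+tq)/(1+t)$ gives

$$H\big(\tfrac{p+p'}2+tq\big)\le\phi(t)+\eta .$$

The same point is the midpoint of $p+(t+h)q$ and $p'+(t-h)q$. Concavity therefore gives

$$H\big(\tfrac{p+p'}2+tq\big)\ge\tfrac12[\phi(t+h)+\phi(t-h)]+\tfrac14[\chi(t+h)-\chi(t-h)].$$

Together these imply

$$\chi(t+h)-\chi(t-h)\le4\eta+2\big[2\phi(t)-\phi(t+h)-\phi(t-h)\big].$$

Take $k=\lceil\epsilon^{-1/2}\rceil\le2/\sqrt\epsilon$ and $h=1/(2k)$, and sum over $t=h,3h,\dots,1-h$. Since $\phi$ is concave with slopes in $[0,1]$, the bracketed terms total at most $h$. So $\chi(1)-\chi(0)\le4k\eta+1/k$. The difference of gaps in (9) equals $\frac12[\chi(1)-\chi(0)]$. This proves (9) with one sign, and exchanging $p$ and $p'$ gives the other.

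*Step 2: one linear function.* Let $(P,P')$ be any finitely supported random pair of distributions, with means $\bar p,\bar p'$. Let $(P_j,P'_j)$ be the average of $2^j$ independent copies of the pair. If $\tilde P_j$ is an independent copy of $P_j$, then

$$EH(P_{j+1})-EH(P_j)=E\,\mathrm{gap}(P_j,\tilde P_j),$$

and likewise with primes. Apply (9) in each argument, and use $E\|P_j-P_j'\|\le E\|P-P'\|$. The primed and unprimed increments then differ by at most $49\sqrt\epsilon+(2C/\sqrt\epsilon)E\|P-P'\|$.

At level $J$, concavity gives $EH(P_J)\le H(\bar p)$. We also have $EH(P'_J)\ge H(\bar p')-\epsilon$. To see this, draw one label from each of the $2^J$ copies of $P'$. These labels are independent draws from $\bar p'$, and their empirical distribution has conditional mean $P'_J$, so concavity and (3) apply. Summing the $J$ increments,

$$E\big[H(P)-H(P')\big]\le H(\bar p)-H(\bar p')+\delta+\Lambda E\|P-P'\|.$$

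If $a$ is optimal for $\bar p'$, then $H(\bar p)-H(\bar p')\le E\langle L_a,P-P'\rangle$. Every random pair has such an action $a$. By the minimax theorem, one convex combination $g$ of the rows of $L$ satisfies

$$H(p)-H(p')-\langle g,p-p'\rangle\le\delta+\Lambda\|p-p'\|\quad\text{for all }p,p'. \tag{10}$$

*Step 3: one test for each action.* Fix $a$ and consider

$$\Phi(p,p';\tau)=\langle L_a-g-\Lambda\tau,\,p'\rangle+\langle g+\Lambda\tau,\,p\rangle-H(p).$$

This is continuous, convex in $(p,p')$, and affine in $\tau$. By (10) and $\langle L_a,p'\rangle\ge H(p')$, its maximum over $\tau\in\mathcal T$ is always at least $-\delta$. The minimax theorem gives a single $\tau_a$ with $\Phi(p,p';\tau_a)\ge-\delta$ for all $p,p'$.

Put $c_a=\min_y(L_a-g-\Lambda\tau_a)(y)$. Then $|c_a|\le1+\Lambda$ and $F_a\le L_a$. Concentrating $p'$ on the minimizing label gives $\langle F_a,p\rangle\ge H(p)-\delta$. ▮

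*Proof of Theorem 2.* Take $F$ from Lemmas 3 and 4. It is $\delta$-close to $L$, and its entries lie in $[-\delta,1]$. The sender transmits $g(y)$ to accuracy $\epsilon$, together with

$$\lceil(\Lambda/\delta)^2\rceil=O(C^2/\epsilon^2)$$

independent copies of DartSketch. A receiver holding $a$ estimates $\tau_a(y)$ by averaging over the copies, forms the corresponding estimate of $F(a,y)$, and clips it to $[0,1]$.

Before clipping, the mean absolute error is at most $\epsilon+\delta\le2\delta$. Clipping is a contraction and moves $F(a,y)$ by at most $\delta$. The problem computed is therefore within $3\delta$ of $F$ entrywise, and so is $4\delta$-close to $L$.

If $4\delta\ge1$, the theorem is trivial. Otherwise $J\le\epsilon^{-1/2}$, so each copy has $J+3n+2=O((C/\epsilon)\log(C/\epsilon))$ bits. ▮

## 5 RL with Trajectory Trees and a Classifier

RLGen [15] builds one trajectory tree [13] from each initial state and extracts classification examples from its best path. The guarantee is in terms of error rate. Could a better way of extracting examples give a useful guarantee in terms of regret?

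Consider MDPs in which an initial state $x$ is followed by a binary tree of depth $T$. All transitions but the last are deterministic. Each of the $k=2^T$ action sequences $a$ ends with reward 1 with probability $(1+\theta_a(x))/2$, and with reward 0 otherwise. A trajectory tree then consists of $x$ and a label $y\in\{0,1\}^k$. Given $x$, the label has a product distribution $p_\theta$, and the loss is $L(a,y)=1-y_a$. Every nonadaptive way of extracting examples from one tree, passing $x$ along unread, is a reduction for this problem.

**Theorem 3.** *(Trajectory Trees) For each $T$ there is such an MDP on which every reduction admits a classifier with regret $O(T2^{-T})$ whose decoded policy has total reward at least $1/16$ below optimal.*

The label is itself a $k$-bit sketch. By Theorem 1, or by [14], classification regret equal to a small multiple of $2^{-T}$ suffices. So Theorem 3 is tight up to a factor $O(T)$, and the linear dependence on sketch size in Theorem 1 is tight up to a logarithm. We argue directly because the hard distributions behind Theorem 2 need not be product distributions.

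*Proof.* The initial state is $x=(t,\theta)$, with $t$ uniform in $\{1,\dots,k-1\}$. The coordinates of $\theta$ before $t$ are $\pm1/4$, coordinate $t$ is $\pm1/2$, and the rest are 0. All signs are independent and uniform. Let $\theta^\circ$ be $\theta$ with coordinate $t$ set to 0. The classifier gives the answers that are optimal for $p_{\theta^\circ}$.

*The policy.* The decoded action is independent of the sign of $\theta_t$. Given $\theta^\circ$, its expected $\theta$-value is at most $m=\max_a\theta^\circ_a\le1/4$. Since $\theta_k=0$, the best action has expected $\theta$-value $1/4+m/2$. The difference is at least $1/8$, which is $1/16$ in reward.

*The classifier.* Discard indices with $w_i\equiv0$. For one index, let $M=\langle f_i,p_{\theta^\circ}\rangle$ and $W=\langle w_i,p_{\theta^\circ}\rangle>0$. Both are affine in coordinate $t$, with slopes $M'$ and $W'$. We have $|W'|\le W$, because $W\pm W'\ge0$. Averaged over the sign of $\theta_t$, this index contributes

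$$\tfrac12\big(|M'|/2-|M|\big)_+ \tag{11}$$

to the regret.

Define $\psi$ on $[-1,1]$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\beta)=1/(|\beta|+1/k)$. The potential $\Psi=\sum_iW_i\,\psi(M_i/W_i)$ lies in $[0,\ln(1+k)]$. Consider changing coordinate $t$ from 0 to $\pm1/4$ at random. Write $\beta=M/W$, and let $W_\pm,\beta_\pm$ be the new values. The expected increase in this index's term of $\Psi$ is

$$\tfrac12\sum_\pm W_\pm\big[\psi(\beta_\pm)-\psi(\beta)-\psi'(\beta)(\beta_\pm-\beta)\big]\ge0. \tag{12}$$

Let $d=|M'|/W$. If $d<1/k$, then (11) is at most $W/(4k)$. Otherwise, suppose that (11) is positive, so that $|\beta|<d/2$. Then

$$|\beta_\pm-\beta|=\frac{|M'-\beta W'|}{4W_\pm}\ge\frac{|M'|/2}{5W}=\frac d{10}.$$

Within $d/10$ of $\beta$ we have $\psi''\ge1/(1.6d)$. Each bracket in (12) is thus at least $d/320$, and (12) is at least $|M'|/320$.

In all cases, (11) is at most 80 times (12), plus $W/(4k)$. The expected increases of $\Psi$ telescope over $t$. The classifier's regret is therefore at most

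$$\frac{80\ln(1+k)}{k-1}+\frac1{4k}.\qquad ▮$$

## 6 Discussion

### 6.1 Output Codes

A reduction is an *output code* if the index is independent of the label, so that each $w_i$ is constant. This smaller family has its own invariant. Let $\Gamma_\epsilon(L)$ be the least $\Lambda$ such that $L$ is $\epsilon$-close to a real matrix

$$F(b,y)=\Lambda\,E_\rho\,[u_\rho(b)v_\rho(y)],\qquad |u|,|v|\le1 .$$

By Grothendieck's inequality, this is within a constant factor of the least $\gamma_2$ norm of a matrix $\epsilon$-close to $L$.

**Theorem 4.** *(Output Codes) Every $L$ has an output code with regret at most $4\epsilon+8\Gamma_\epsilon(L)\sqrt r$ when the classifier has regret $r$. Conversely, if some output code is a $(C,\epsilon)$-reduction, then*

$$\Gamma_\delta(L)=O\big(C\epsilon^{-1/2}\log(C/\epsilon)\big)\quad\text{for some }\delta=O\big(\sqrt\epsilon\log(C/\epsilon)\big).$$

*Proof.* For the first claim, probe a bit with mean $(1+v_\rho(y))/2$ in the context $(x,\rho)$. By (1) with small $\gamma$, all the $\langle F_b,p\rangle$ are estimated with expected maximum error at most $4\Gamma_\epsilon(L)\sqrt r+\epsilon$. Apply Lemma 1.

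For the converse, let $\mathcal T=\{\sum_i\lambda_if_i:|\lambda_i|\le1\}$. Then $\Delta_B(p/2,p'/2)\le\frac14\|p-p'\|$, so (2) gives (4). Lemma 2 with $P=\hat q$ gives

$$H(q)-EH(\hat q)\le\epsilon+\frac C2\sum_iE|\langle f_i,\hat q-q\rangle|\le\epsilon+\frac C{2\sqrt N}.$$

Lemma 4 therefore applies with $2\epsilon$ in place of $\epsilon$ and $J=\lceil2\log(C/\epsilon)\rceil$. Its matrix $F$ is a sum of three matrices of the required form, with scales $1$, $1+\Lambda$ and $\Lambda$. ▮

### 6.2 Limits of the Characterization

Some dependence on $J$ in Theorem 2 is necessary. Let $Y=\{0,1\}^n$, let an action be a rule predicting each bit from the previous ones, and let the loss be the fraction of mistakes. Here $\log\log|A|$ is about $n$. Choosing a random position is a reduction that preserves regret exactly.

However, $H=1/2$ at the uniform distribution, while the halving algorithm gives $H\le1/4$ on any $2^{n/4}$ strings. For a random sample of that size, the two laws of an $m$-bit sketch have expected total variation distance at most $\frac12\sqrt{2^{m-n/4}}$. Hence $R_{1/10}\ge n/4-7$.

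Our results concern regret, and step 4 of NextBit may be computationally hard. The lower bounds do not cover adaptive reductions, such as the filter tree [5] or RLTrace [15].

### 6.3 Implications

Consider sequences of problems $L=(L_n)$ with $\log\log|A_n|\le\mathrm{poly}(n)$. Write $L\preceq M$ if $L_n$ has a $(\mathrm{poly}(n/\epsilon),\epsilon)$-reduction to $M_n$ for all $n$ and $\epsilon$.

**Corollary 1.** *We have $L\preceq$ binary classification if and only if $R_\epsilon(L_n)\le\mathrm{poly}(n/\epsilon)$. More generally, $L\preceq M$ implies*

$$R_\epsilon(L_n)\le\mathrm{poly}(n/\epsilon)\,\big(1+R_\delta(M_n)\big)^4\quad\text{for some }\delta=1/\mathrm{poly}(n/\epsilon).$$

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 at an accuracy $\epsilon_0=1/\mathrm{poly}(n/\epsilon)$ with $200J\sqrt{\epsilon_0}\le\epsilon$. For the general claim, first compose a $(C,\epsilon_0/2)$-reduction from $L_n$ to $M_n$ with the $(C',\epsilon_0/(2C))$-reduction for $M_n$ given by Theorem 1. The result is a $(CC',\epsilon_0)$-reduction, to which Theorem 2 applies. ▮

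So whenever a polynomial reduction to classification exists, NextBit is one. Sketch size is also an invariant of equivalence classes, up to polynomials, and there are infinitely many classes. Indeed, by Theorems 1 and 3, trajectory trees have sketch size between $\Omega(2^T/T)$ and $2^T$ at small constant accuracy. The horizons $T=\lceil(\log n)^j\rceil$, for $j=1,2,\dots$, thus give pairwise inequivalent problems.

**Corollary 2.** *Let $G(a,z)$ be a Boolean matrix. Let $\kappa$ be its public-coin one-way communication complexity from the holder of $z$ to the holder of $a$, with error $1/3$. The problem $L(a,(z,b))=I(G(a,z)\ne b)$ satisfies $\kappa\le R_{1/9}(L)=O(\kappa+1)$.*

*Proof.* For the upper bound, repeat the protocol a constant number of times and also send $b$. For the lower bound, let a sketch compute a problem $F$ that is $1/9$-close to $L$. Lemma 1, with the roles exchanged, gives for each $a$ a mixed action of $F$ with loss vector $f\le L_a+1/9$. The even mixture of $(z,0)$ and $(z,1)$ has $H_L=1/2$, so $f(z,0)+f(z,1)\ge7/9$. It follows that $|f(z,0)-G(a,z)|\le1/3$. The sender sketches $(z,0)$, and the receiver draws this mixed action and outputs 1 with probability $V$. ▮

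| Problem | Sketch size |
|---|---|
| Multiclass classification, any number of classes | $O(\log(1/\epsilon))$ |
| $k$-means of unit vectors, any dimension | $O(\epsilon^{-2}\log(k/\epsilon))$ |
| Choosing a threshold for labeled $n$-bit numbers | $\Theta(n)$ |
| $T$-step trajectory trees | $2^T$, up to a factor $O(T)$ |

**Table 1.** Sketch sizes of some problems. The last two rows are at small constant accuracy.

The first row hashes the label. The second sends signs of random projections [7], which estimate the angles to all $k$ centers by Hoeffding's inequality. Thus $k$-means, on any finite discretization and with loss scaled to $[0,1]$, reduces to classification with no dependence on dimension. The third row is Corollary 2 with the $\Omega(n)$ one-way lower bound for comparing two $n$-bit numbers [17]. By Theorem 2, this problem needs $C\ge n^{1/3}/\mathrm{polylog}(n)$ at some accuracy $\epsilon=\Theta(1/\log^2n)$, although thresholds have VC dimension one.

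Two questions remain. Can the cube in Theorem 2 be lowered to a first power, as it can for trajectory trees? And does an interactive form of sketching characterize adaptive reductions?
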